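# Below the Square Root: Optimal Constraint Violation Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who must satisfy finitely many linear constraints on average against an adversary, which is Blackwell approachability of a convex polyhedron. Blackwell's condition is decidable, and it tells whether the minimax violation at a known horizon $T$ is $O(\sqrt T)$. Several sufficient conditions for smaller violation are known, but no general criterion. We prove that no effective criterion exists. For every rational $\alpha\in[0,1/2)$, it is undecidable whether a finite game with rational payoffs has minimax violation $O(T^\alpha)$. This includes constant violation, and it holds even under the promise that the violation is otherwise larger by a power of $T$. The proof forces a martingale of Lagrange multipliers to simulate a probabilistic automaton in the exponents of its coordinates.

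## 1 Introduction

Approachability (Blackwell, 1956) is the basic model of online learning with several objectives. In each round $t$, a learner chooses a mixed action $x_t$, an adversary chooses an action $j_t$, and each constraint $v$ records a value $g_v(x_t,j_t)$. Individual values may be positive. The learner's goal is to keep the largest total small after $T$ rounds.

The model covers regret minimization and calibration (Abernethy et al., 2011; Perchet, 2014) and learning with long-term constraints (Mannor et al., 2009). Recent applications include omniprediction (Hu et al., 2026) and gradient equilibrium (Lee et al., 2026).

We consider the optimal rate of a given instance. Blackwell's theorem says that the violation is either linear or $O(\sqrt T)$, but many instances admit much less. Mannor and Perchet (2013) took up the problem of reading the rate off the game, and gave geometric conditions for constant and for $\sqrt T$ violation. To our knowledge, no necessary and sufficient condition is known for general finite games.

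Such a condition might be expected. Finite partial-monitoring games have an explicit classification of minimax rates (Bartók et al., 2014). Our setting has full information and a convex target, and its value at each horizon is given by a linear program.

Our contributions are the following.

- We show that, for each rational $\alpha\in[0,1/2)$, no algorithm distinguishes instances with violation $O(T^\alpha)$ from those with violation $\Omega(T^{\alpha+\delta})$ for some $\delta>0$.
- We locate the boundary exactly. Violation $O(T^\alpha)$ is a decidable property if and only if $\alpha\ge1/2$.
- We show that even a recursively enumerable list of checkable sufficient conditions must miss some instance with constant violation.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the construction and the main theorem, Section 5 analyzes it, and Section 6 concludes.

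| Paper | Condition | Violation | Status |
|---|---|---|---|
| Blackwell (1956) | Half-space condition | $O(\sqrt T)$ | Necessary and sufficient |
| Mannor and Perchet (2013) | Polytope approachable with pure actions | $O(1)$ | Sufficient |
| Sandomirskiy (2018) | Almost-fair game, piecewise constant optimal response | $O(1)$ | Sufficient |
| Sandomirskiy (2018) | Almost-fair game, unique optimal response varying along a segment | $\Theta(\sqrt T)$ | Sufficient |
| **This work** | Any algorithmically verifiable condition | $O(T^\alpha)$, $\alpha<1/2$ | Never both necessary and sufficient |

*Table 1: Conditions on a finite game and the rates they certify.*

## 2 Related Work

**Approachability and Its Rates.** We study the minimax value at a known horizon, as do Rakhlin et al. (2011) and Dann et al. (2025). Like Abernethy et al. (2011) and Dann et al., we charge the learner the expected payoff of its mixed action. Dann et al. ask which reductions preserve the coefficient of $\sqrt T$, whereas we ask about lower orders of growth. Mannor and Perchet (2013) use sampled payoffs and one policy for all horizons. Our theorem does not cover that variant.

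**Repeated Games with Incomplete Information.** The dual of our problem is a game of Aumann and Maschler (1995), in which an informed player controls a martingale of beliefs. Our Lemma 1 is the martingale representation used in that literature (see Gensbittel, 2015). Sandomirskiy (2018) studies almost-fair games, whose non-revealing value is zero at every belief. He proves the two conditions in Table 1 and expects the first to be necessary within that class. Our games are not almost-fair.

**Undecidability in Learning and Planning.** Learnability can be independent of ZFC (Ben-David et al., 2019; Hanneke and Yang, 2023) or algorithmically undecidable (Caro, 2023). Those results concern infinite classes. Our instances are finite tables of rational numbers, and all of them admit $O(\sqrt T)$ violation. We reduce from emptiness of probabilistic automata (Paz, 1971). Madani et al. (2003) turned that problem into a threshold question about discounted sums, and our encoding in Section 4.1 follows the same idea. Their planning problems have a state on which the automaton can run. Our games have no state other than the sum of the payoffs.

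## 3 Problem Statement

An *instance* consists of a polytope $\mathcal X$, a finite set $\mathcal J$ of adversary actions, a finite set $\mathcal K$ of constraints, and affine functions $g_v(\cdot,j):\mathcal X\to\mathbb R$ for $v\in\mathcal K$ and $j\in\mathcal J$. All data are rational. Equivalently, the learner plays mixed actions in a finite game whose pure actions are the vertices of $\mathcal X$.

**Policies.** A policy knows the instance and the horizon $T$, and maps $(j_1,\dots,j_{t-1})$ to $x_t\in\mathcal X$.

**Performance Metric.** The minimax violation is
$$
\mathfrak V_T=\min_{\text{policies}}\ \max_{j_1,\dots,j_T}\ \max_{v\in\mathcal K}\ \sum_{t=1}^T g_v(x_t,j_t).
$$
Thus $(\mathfrak V_T)_+/T$ is the minimax $\ell_\infty$ distance from the average payoff to the nonpositive orthant. We read $\mathfrak V_T=O(T^\alpha)$ as an upper bound. By Jensen's inequality, randomized policies cannot lower the worst-case expected violation.

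**Fundamental Limits.** We use two known results.

**Proposition 1** (Blackwell, 1956). *Suppose that for every distribution $\nu$ on $\mathcal K$, some $x\in\mathcal X$ satisfies $\sum_v\nu_vg_v(x,j)\le0$ for all $j$. Then $\mathfrak V_T=O(\sqrt T)$. Otherwise $\mathfrak V_T=\Omega(T)$.*

A *probabilistic automaton* has a nonempty finite alphabet $\Sigma_0$, a finite state set $Q_0$, rational row-stochastic matrices $(P_a)_{a\in\Sigma_0}$, a rational initial distribution $\iota$, and a vector $\chi\in\{0,1\}^{Q_0}$. We call it *empty* if $\iota^\top P_{a_1}\cdots P_{a_n}\chi\le1/2$ for every word $a_1\cdots a_n$.

**Proposition 2** (Paz, 1971; see Gimbert and Oualhadj, 2010). *It is undecidable whether a probabilistic automaton is empty.*

## 4 The Automaton Game

Fix a rational $\alpha\in[0,1/2)$ and a probabilistic automaton. We construct a polytope $\Lambda$ and a function
$$
f(x,\lambda)=\max_{j\in\mathcal J}\ell(x,j,\lambda),
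$$
where $\ell$ is affine in $x$ and affine in $\lambda\in\Lambda$. The constraints are indexed by the vertices $v$ of $\Lambda$, with $g_v(x,j)=\ell(x,j,v)$. A point of $\Lambda$ therefore acts as a vector of Lagrange multipliers.

### 4.1 Encoding the Automaton

Let $\Sigma=\Sigma_0\cup\{\#\}$. Add two indices $*$ and $o$ to $Q_0$. On vectors $e=(e',e(*),e(o))$ with $e'\in\mathbb R^{Q_0}$, define stochastic matrices by
$$
\tilde P_ae=(P_ae',\,e(*),\,e(*))\quad(a\in\Sigma_0),\qquad
\tilde P_\#e=(e',\,e(*),\,\iota^\top e').
$$
Given letters $a_1,a_2,\ldots\in\Sigma$, put $e_0=(\chi,\frac12,\frac12)$ and $e_n=\tilde P_{a_n}e_{n-1}$. If $a_n=\#$, then $e_n(o)$ is the acceptance probability of the preceding letters from $\Sigma_0$, read backwards. Otherwise $e_n(o)=1/2$.

Add a third index $\bot$ and let $Q=Q_0\cup\{*,o,\bot\}$. Define stochastic matrices $A_a$ on $Q$ by
$$
(A_az)(q)=\tfrac12(\tilde P_az)(q)+\tfrac12z(\bot)\quad(q\ne\bot),\qquad (A_az)(\bot)=z(\bot).
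$$
Let $r\ge2$ be a common denominator of their entries. Choose an integer $k\ge3r$ such that $(1-\alpha)(2k-4)$ is an integer larger than $k$. This is possible because $\alpha<1/2$. Set
$$
p=4(4k-1),\qquad \gamma=(2k-4)p,\qquad \beta=(1-\alpha)\gamma .
$$
These are integers, and
$$
\gamma\ge\beta>kp\ge3rp. \tag{1}
$$
The sequences $d_n=p(3-\frac34 2^{-n})$ and $m_n=p-6\cdot2^{-n}$ satisfy
$$
m_{n+1}=2km_n-d_n-\gamma. \tag{2}
$$

Finally, for $n\ge0$ put $z_n(\bot)=3p$ and
$$
z_n(q)=p\big(3-2^{-n-1}(1+e_n(q))\big)\qquad(q\ne\bot),
$$
and let $z_{-1}\equiv2p$. The vector $z_0$ is integral, and $z_n=A_{a_n}z_{n-1}$ for $n\ge1$. Since the entries of $e_n$ lie in $[0,1]$, we have the following properties.

- **(Z1)** Coordinatewise, $2p=z_{-1}\le z_0\le z_1\le\dots\le3p$.
- **(Z2)** If the automaton is empty, then $z_n(o)\ge d_n$ for every letter sequence and every $n\ge0$.
- **(Z3)** Otherwise, some letter sequence has $z_n(o)<d_n$ for one $n$, and $z_n(o)=d_n$ for all other $n\ge0$.

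For (Z3), spell an accepted word backwards, append $\#$, and continue with letters of $\Sigma_0$.

### 4.2 Multipliers and Monomials

A *mode* is a pair $\mu=(i,a)\in\{0,1\}\times\Sigma$, and $i$ is its *parity*. There are $N=2|\Sigma|$ modes. A point $\lambda\in\Lambda$ consists of

- signed coordinates $\theta_0,\theta_1\in[-1,1]$;
- a gain $G$, a scale $S$ and a magnitude $M$, each in $[0,1]$;
- two banks of registers $Z^0,Z^1\in[0,1]^Q$;
- a probability vector $I$ on the modes.

We need to compare monomials in these coordinates using only bi-affine payoffs. Let $P=b_1\cdots b_n$ be a product of nonnegative coordinates, with repetitions allowed, and let $w\in[0,1]$ be a variable of the learner. Put $y_0=w$, give the learner fresh variables $y_1,\dots,y_n\in[0,1]$, and define
$$
[wP]=y_n+\sum_{l=1}^n(y_{l-1}b_l-y_l)_+,\qquad
[-wP]=-y_n+\sum_{l=1}^n(y_l-y_{l-1}b_l)_+ .
$$
Lemma 2 shows that these behave like $wP$ and $-wP$ up to constant factors.

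### 4.3 Tests

Let $\varkappa=4^{-\beta-2}$. The function $f$ is $G$ plus the sum of the tests below. Every test has its own learner variable $w\in[0,1]$.

For each $i\in\{0,1\}$, each $q\in Q$ and each sign, where these occur, include
$$
\begin{aligned}
&\text{(T1)}\quad w(M\pm\theta_i),\\
&\text{(T2)}\quad 8\big(\varkappa[wS^\beta]-wG\big),\\
&\text{(T3)}\quad (w-S)_++w\theta_1+[-wS^{m_0}],\\
&\text{(T4)}\quad (w-S)_++[wS^{z_{-i}(q)}]-wZ^i_q .
\end{aligned}
$$
For each mode $\mu=(i,a)$, write $\Gamma_\mu=(2w-4NwI_\mu)_+$ and also include
$$
\begin{aligned}
&\text{(T5)}\quad \Gamma_\mu+w(Z^i_o\pm\theta_i),\\
&\text{(T6)}\quad \Gamma_\mu+\Big[w\prod_{q'\in Q}(Z^{1-i}_{q'})^{rA_a(q,q')}\Big]+[-w(Z^i_q)^r],\\
&\text{(T7)}\quad \Gamma_\mu+|w\theta_i-\pi|+[-wM^k].
\end{aligned}
$$
In (T7), $\pi\in[-1,1]$ is one more learner variable.

The set $\mathcal X$ is the box of all learner variables. Each positive part and each absolute value is a maximum of two bi-affine functions, and it appears with a positive coefficient. An adversary action $j$ selects one branch of each maximum. This defines $\ell$, and the instance is computable from $\alpha$ and the automaton.

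**Theorem 1.** *The instance satisfies the condition of Proposition 1. Moreover:*

*(a) if the automaton is empty, then $\mathfrak V_T=O(T^\alpha)$;*

*(b) otherwise, $\mathfrak V_T=\Omega(T^{\alpha+\delta})$ for some $\delta>0$.*

The mechanism is as follows. The adversary steers a martingale in $\Lambda$, collects $G$ in each round, and pays for failed tests. To collect about $s^\beta$, it needs $\theta_1$, and hence $M$, to be about $s^{m_0}$. Tests (T5) and (T7) then require $\theta_0$ to move by $M^k$ per round while staying within $Z^0_o$ of zero.

A martingale can do this for $T$ rounds only by sending mass out of that interval, so that $\mathbb E|\theta_0|$ reaches about $TM^{2k}/Z^0_o$. The escaping mass must enter a mode of the other parity, where (T6) makes it read a letter. The two signed coordinates then exchange roles. At $T=s^{-\gamma}$, the exponents in this cascade follow the unstable recursion (2). An accepted word widens one interval, which lets the cascade die out even at a polynomially longer horizon.

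## 5 Formal Analysis of the Reduction

Martingales are defined on finite filtered probability spaces with $\mathcal F_0$ trivial. We write $\mathbb E_t$ for $\mathbb E[\cdot\mid\mathcal F_t]$ and $\Delta\theta_i$ for the increment of $\theta_i$ from time $t$ to $t+1$. The symbol $C$ denotes constants that depend only on the instance.

### 5.1 Supporting Lemmas

**Lemma 1.** *With the maximum taken over $\Lambda$-valued martingales,*
$$
\mathfrak V_T=\max_{(\lambda_t)}\ \mathbb E\sum_{t=0}^{T-1}\min_{x\in\mathcal X}\mathbb E_tf(x,\lambda_{t+1}).
$$

*Proof sketch.* Apply the minimax theorem and follow the conditional mean of the constraint that the adversary will check. The full proof is in Appendix A.

Let $\eta(\lambda,\lambda')=\sum_b(\sqrt{b(\lambda')}-\sqrt{b(\lambda)})^2$, where $b$ ranges over all coordinates except $\theta_0,\theta_1$.

**Lemma 2.** *Let $P$ have degree $n$. For all values of the variables, $[wP]\ge wP$ and $[-wP]\ge-wP$. Given $w$ and $\lambda$, the auxiliary variables can be chosen so that, at every $\lambda'$,*
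$$
[wP]\le2^nwP(\lambda)+2n\,\eta(\lambda,\lambda'),\qquad
[-wP]\le-2^{-n}wP(\lambda)+n\,\eta(\lambda,\lambda').
$$

*Proof sketch.* The learner leaves a factor of two of slack at each multiplication. The full proof is in Appendix B.

Given a martingale, let $\mu_t=(i,a)$ be the first mode with $I_{\mu_t}\ge1/N$ at time $t$. Define the *penalty* $c_t$ as the least nonnegative number satisfying the following inequalities at time $t$, for all $i'\in\{0,1\}$ and $q\in Q$:
$$
\begin{aligned}
&\text{(C1)}\quad |\theta_{i'}|\le M+c_t,\\
&\text{(C2)}\quad 8G\le\tfrac12(S/2)^\beta+c_t,\\
&\text{(C3)}\quad (S/2)\big((S/2)^{m_0}-\theta_1\big)\le c_t,\\
&\text{(C4)}\quad (S/2)\big(Z^{i'}_q-(2S)^{z_{-i'}(q)}\big)\le c_t,\\
&\text{(C5)}\quad |\theta_i|\le Z^i_o+c_t,\\
&\text{(C6)}\quad (Z^i_q/2)^r\le2^r\textstyle\prod_{q'}(Z^{1-i}_{q'})^{rA_a(q,q')}+c_t,\\
&\text{(C7)}\quad (M/2)^k\le\mathbb E_t|\Delta\theta_i|+c_t .
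\end{aligned}
$$

**Lemma 3.** *Every martingale satisfies*
$$
\min_x\mathbb E_tf(x,\lambda_{t+1})\le G_t-c_t+C\,\mathbb E_t\eta(\lambda_t,\lambda_{t+1}),
\qquad
\mathbb E\sum_{t<T}\eta(\lambda_t,\lambda_{t+1})\le C .
$$

*Proof sketch.* The learner activates the most violated test, and entropy bounds the total error. The full proof is in Appendix B.

**Lemma 4.** *Suppose the automaton is empty. There are constants $s_0\in(0,1)$ and $C_0\ge1$ with the following property. If a martingale has $S_0=s\in(0,s_0]$ and $c_0\le s^\beta$, and if $T\ge C_0s^{-\gamma}$, then*
$$
\mathbb E\sum_{t<T}c_t\ge Ts^\beta .
$$

*Proof sketch.* If the penalty were smaller, we could follow the escaping mass through nested events, reading one letter at each step. By (2) and (Z2), the mean absolute value of a signed coordinate would eventually exceed one. The full proof is in Appendix C.

**Lemma 5.** *If the automaton is not empty, then $\mathfrak V_T=\Omega(T^{\alpha+\delta})$ for some $\delta>0$.*

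*Proof sketch.* A finite cascade of random walks follows the sequence in (Z3) and passes every test with overwhelming probability. The full proof is in Appendix D.

### 5.2 Proof of Theorem 1

Part (b) is Lemma 5. For the other claims, fix a martingale and consider a time at which $c_t<4G_t$. Put $y=S_t/2$. By (C2),
$$
c_t<4G_t<y^\beta/2, \tag{3}
$$
so $0<y\le1/2$. Since $m_0=p-6$, conditions (C3) and (C1) give
$$
M_t\ge y^{p-6}-c_t/y-c_t\ge64y^p-y^{\beta-1}\ge2y^p .
$$
For the current parity $i$, condition (C7) and (1) now yield
$$
\mathbb E_t|\Delta\theta_i|\ge y^{kp}-c_t\ge y^\beta/2>0. \tag{4}
$$

A constant martingale cannot satisfy (4), so it has $c_t\ge4G_t$. Lemma 3 then gives $\min_xf(x,\lambda)\le0$ for every $\lambda\in\Lambda$. This is the condition of Proposition 1.

Now suppose the automaton is empty. Let
$$
H_t=\mathbb E_t\sum_{t'=t}^{T-1}c_{t'},\qquad v_t=\mathbb E_t\big[(\Delta\theta_0)^2+(\Delta\theta_1)^2\big].
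$$
Orthogonality of martingale increments gives $\mathbb E\sum_tv_t\le2$. We claim that, for $0\le t\le T/2$,
$$
G_t\le\frac{c_t}4+Cv_t+\Big(\frac{2C_0}T\Big)^{1-\alpha}+\frac{H_t}{4T}. \tag{5}
$$
This is immediate if $c_t\ge4G_t$. Otherwise (3) and (4) hold, and there are three cases.

- If $S_t>s_0$, then (4) bounds $v_t$ below by a positive constant, so $G_t\le1\le Cv_t$.
- If $TS_t^\gamma<2C_0$, then $G_t\le S_t^\beta\le(2C_0/T)^{1-\alpha}$.
- In the remaining case, apply Lemma 4 conditionally on $\mathcal F_t$, with horizon $T-t\ge T/2$. Together with (3), it gives $H_t\ge TS_t^\beta/2\ge4TG_t$.

Take expectations in (5) and sum over $0\le t\le T/2$. There are between $T/2$ and $T$ terms. Since $\mathbb EG_t=G_0$ and $\mathbb EH_t\le H_0$, we obtain
$$
\tfrac T2G_0\le\tfrac12H_0+CT^\alpha .
$$
By Lemma 3, the martingale's total in Lemma 1 is at most $TG_0-H_0+C=O(T^\alpha)$. The constants do not depend on the martingale, which proves (a). $\square$

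### 5.3 Consequences for Rate Criteria

Let $\mathcal R_\alpha$ be the set of instances with $\mathfrak V_T=O(T^\alpha)$.

**Theorem 2.** *Let $\alpha\ge0$ be rational. If $\alpha\ge1/2$, then $\mathcal R_\alpha$ is decidable. If $\alpha<1/2$, then $\mathcal R_\alpha$ is not recursively enumerable. In the latter case, if ZFC is consistent, some instance belongs to $\mathcal R_\alpha$ although ZFC cannot prove that it does.*

*Proof.* For $\alpha\ge1$, every instance qualifies. For $1/2\le\alpha<1$, membership is the condition of Proposition 1. This is a first-order sentence over the reals, so it is decidable (Tarski, 1951).

Nonempty automata can be enumerated by searching for an accepted word. By Proposition 2, empty automata therefore cannot be enumerated. By Theorem 1, neither can $\mathcal R_\alpha$ when $\alpha<1/2$.

Finally, suppose that ZFC proved membership for every member of $\mathcal R_\alpha$. Through Theorem 1, it would prove the emptiness of every empty automaton. If consistent, it proves this for no nonempty automaton, since it can verify an accepted word. Listing its proofs would then enumerate the empty automata, a contradiction. $\square$

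## 6 Conclusion

For linear constraints in a finite game, Blackwell's $\sqrt T$ threshold is the smallest rational power of $T$ whose attainability an algorithm can recognize. Conditions for smaller violation at a known horizon can be enlarged, but no effective collection of them is complete.

Three questions remain open. Our argument uses the known horizon, because escaping mass must keep playing until round $T$, so it does not settle the problem of bounding the violation at all times at once. It also does not cover sampled payoffs. Lastly, the number of constraints grows with the automaton, and we do not know whether a fixed number suffices.

---

# Technical Appendix

Appendix A proves the martingale representation, and Appendix B analyzes the tests. Appendices C and D treat empty and nonempty automata, respectively.

## A Standard Preliminaries: Martingale Representation

*Proof of Lemma 1.* Fix a policy and a martingale. Let the adversary choose $j_{t+1}$ to maximize $\ell(x_{t+1},j,\lambda_{t+1})$. By induction, $x_{t+1}$ is $\mathcal F_t$-measurable. Since $\lambda_T$ is a convex combination of vertices,
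$$
\mathbb E\max_v\sum_{t=1}^Tg_v(x_t,j_t)\ge\mathbb E\sum_{t=1}^T\ell(x_t,j_t,\lambda_T)=\mathbb E\sum_{t=1}^Tf(x_t,\lambda_t).
$$
This proves the inequality "$\ge$".

For the converse, policies form a compact convex set. The expected payoff is bi-affine in the policy and in a joint law of $(v,j_1,\dots,j_T)$. By the minimax theorem, some law guarantees $\mathfrak V_T$ against every policy. Under that law, let $\mathcal F_t=\sigma(j_1,\dots,j_t)$ and $\lambda_t=\mathbb E_tv$. The policy that best responds in each round shows that
$$
\mathfrak V_T\le\mathbb E\sum_{t<T}\min_x\mathbb E_t\ell(x,j_{t+1},\lambda_{t+1})\le\mathbb E\sum_{t<T}\min_x\mathbb E_tf(x,\lambda_{t+1}).\qquad\square
$$

## B Bounds for the Tests

### B.1 Monomial Terms

*Proof of Lemma 2.* Both lower bounds follow from $b_l\in[0,1]$ and the identity
$$
wP-y_n=\sum_{l=1}^n(y_{l-1}b_l-y_l)\,b_{l+1}\cdots b_n .
$$
For the upper bounds, write $b$ and $b'$ for a coordinate of $\lambda$ and of $\lambda'$, and let $\eta=\eta(\lambda,\lambda')$. Then
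$$
b/2-\eta\le b'\le2b+2\eta. \tag{6}
$$
In $[wP]$, choose $y_l=\min\{1,2y_{l-1}b_l\}$. Each positive part is at most $2\eta$ at $\lambda'$, and $y_n\le2^nwP(\lambda)$. In $[-wP]$, choose $y_l=y_{l-1}b_l/2$. Each positive part is at most $\eta$, and $y_n=2^{-n}wP(\lambda)$. $\square$

### B.2 One-Step Inequality

*Proof of Lemma 3.* Write $\eta=\eta(\lambda_t,\lambda_{t+1})$. A test vanishes identically when all its variables are zero, which handles $c_t=0$. If $c_t>0$, one of (C1)–(C7) is tight. The learner activates only the corresponding test, choosing auxiliary variables by Lemma 2 at $\lambda_t$.

- In (T1) and (T2), take $w=1$. Note that $8\varkappa(2S)^\beta=\frac12(S/2)^\beta$.
- In (T3) and (T4), take $w=S_t/2$. Then $(w-S_{t+1})_+\le\eta$ by (6).
- In (T5)–(T7), use the mode $\mu_t$ and take $w=1$. In (T7), let $\pi$ be the current value of $\theta_i$. The term $\Gamma_{\mu_t}$ is at most $2$, and it is positive only if $I_{\mu_t}$ falls from at least $1/N$ to below $1/(2N)$. Hence it is at most $C\eta$.

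The terms that are linear in $\lambda$ keep their current values in conditional expectation. In every case, the activated test therefore has conditional expectation at most $-c_t+C\mathbb E_t\eta$.

For the second claim, the inequality $(\sqrt u-1)^2\le u\ln u-u+1$ shows that each $[0,1]$-valued martingale $(b_t)$ satisfies
$$
\mathbb E_t\big(\sqrt{b_{t+1}}-\sqrt{b_t}\big)^2\le\mathbb E_t[b_{t+1}\ln b_{t+1}]-b_t\ln b_t .
$$
Both sides vanish when $b_t=0$. In expectation, the right side telescopes to at most $1/e$. Summing over coordinates finishes the proof. $\square$

## C Penalty Bound for Empty Automata

*Proof of Lemma 4.* Suppose that $\mathbb E\sum_{t<T}c_t<Ts^\beta$. Put
$$
B=2^{3p+1},\qquad \vartheta_n=8^ns^{m_n}/B .
$$
We write $\mathbb E[Y;\Omega]=\mathbb E[Y\mathbf 1_\Omega]$. Every requirement on $s_0$ below is independent of $n$.

We construct letters $a_1,a_2,\dots$, times $t_n\le(1-4^{-n})T$ and events $\Omega_n\in\mathcal F_{t_n}$ such that, at time $t_n$ and with $i=n\bmod2$,
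$$
\mathbb E\big[|\theta_{1-i}|;\Omega_n\big]\ge\vartheta_n,\qquad
\mathbb E\big[Z^i_q;\Omega_n\big]\le8^nBs^{z_n(q)}\quad(q\in Q). \tag{7}
$$
Since $|\theta_{1-i}|\le1$ and $\vartheta_n\to\infty$, this will be a contradiction. Both inequalities persist after $t_n$, because $|\theta_{1-i}|$ is a submartingale and the registers are martingales.

**Base case.** For small $s_0$, conditions (C3) and (C4) with $c_0\le s^\beta$ give, at time zero,
$$
\theta_1\ge(s/2)^{m_0}-2s^{\beta-1}\ge\vartheta_0,\qquad
Z^i_q\le(2s)^{z_{-i}(q)}+2s^{\beta-1}\le Bs^{z_{-i}(q)}
$$
for both banks $i$. Thus (7) holds with $t_0=0$ and $\Omega_0$ the whole space. In addition, every register has mean at most $Bs^{2p}$ at all times.

**Setting up the induction step.** Assume (7) for $n$. Write
$$
\vartheta=\vartheta_n,\qquad D=8^nBs^{d_n},\qquad L=\lceil4^{-n-1}T\rceil,\qquad \varepsilon=4^{n+1}s^\beta .
$$
By (Z2), $\mathbb E[Z^i_o;\Omega_n]\le D$. By (7), $\vartheta\le1$, so $8^n\le Bs^{-p}$. For small $s_0$, this gives $4^{-n}T\ge s^{p-\gamma}/B\ge8$, and hence
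$$
t_n+2L\le(1-4^{-n-1})T .
$$
Consider the two consecutive blocks of $L$ rounds starting at $t_n$. In each, the average of $\mathbb Ec_t$ is at most $\varepsilon$.

**A pointwise inequality.** Let $\Phi$ be the even function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=D/(D+|y|)^2$. It is convex and satisfies $0\le\Phi(y)\le|y|$. Put
$$
\phi_t=\mathbb E_t\Phi(\theta_{i,t+1})-\Phi(\theta_{i,t})\ge0,\qquad
\kappa=\min\{\vartheta^{2k}/D,\ D\},\qquad u=|\theta_{1-i}|/\vartheta .
$$
We claim that, for a constant $C_1\ge2\cdot32^k$ depending only on $k$, at every time $t<T$,
$$
u\le\frac18+\frac{Z^i_o}{8D}+\frac{Z^{1-i}_o}{\vartheta}+C_1\frac{c_t}{\vartheta^k}+C_1\frac{\phi_t}{\kappa}. \tag{8}
$$
If $\mu_t$ has parity $1-i$, this follows from (C5) and $\vartheta\le1$. If it has parity $i$, we may assume
$$
u>1/8,\qquad Z^i_o<8uD,\qquad c_t<u\vartheta^k/C_1 .
$$
These imply $c_t\le u\vartheta/2$ and $c_t\le\frac12(u\vartheta/4)^k$. By (C1), $M\ge u\vartheta/2$. Conditions (C7) and (C5) then give
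$$
\mathbb E_t|\Delta\theta_i|\ge\tfrac12(u\vartheta/4)^k,\qquad
W:=D+|\theta_i|\le17u\max\{D,\vartheta^k\}.
$$
Consequently, with $\rho=\min\{\vartheta^k/D,1\}$,
$$
\omega:=\frac{\mathbb E_t|\Delta\theta_i|}{W}\ge\frac{u^{k-1}\rho}{34\cdot4^k}.
$$
Within distance $W$ of $\theta_i$, we have $\Phi''\ge D/(4W^2)$. Let $\psi(y)=y^2/2$ on $[0,1]$ and $\psi(y)=y-1/2$ for $y>1$. Taylor's formula, the identity $\mathbb E_t\Delta\theta_i=0$ and Jensen's inequality yield
$$
\phi_t\ge\frac D4\,\mathbb E_t\psi\big(|\Delta\theta_i|/W\big)\ge\frac D8\min\{\omega^2,\omega\}.
$$
Since $u>1/8$ and $\rho\le1$, the right side is at least $uD\rho^2/C_1=u\kappa/C_1$ for $C_1$ large enough. This proves (8).

**Mass escapes during the first block.** Integrate (8) over $\Omega_n$ and average over the first block. The left side is at least $1$. The first four terms on the right contribute at most
$$
\tfrac18,\qquad\tfrac18,\qquad B^2s^p,\qquad4C_1B^ks^{\beta-kp},
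$$
respectively. By (1), their sum is at most $1/2$ for small $s_0$. The last term telescopes. As $0\le\Phi(y)\le|y|$, we obtain
$$
\mathbb E\big[|\theta_{i,t_n+L}|;\Omega_n\big]\ge\frac{\kappa L}{2C_1}.
$$
Now $L\ge4^{-n-1}C_0s^{-\gamma}$. Using (2) for the first inequality below and $\vartheta_{n+1}\le8\vartheta\le8$ for the last,
$$
\frac{L\vartheta^{2k}}D\ge\frac{C_0}{32B^{2k}}\,\vartheta_{n+1},\qquad LD\ge C_0\ge\frac{C_0}8\,\vartheta_{n+1}.
$$
Choose $C_0=64C_1B^{2k}(|\Sigma|+1)$. Then, from time $t_n+L$ onward,
$$
\mathbb E\big[|\theta_i|;\Omega_n\big]\ge(|\Sigma|+1)\,\vartheta_{n+1}. \tag{9}
$$

**The escaped mass reads a letter.** Choose $t_{n+1}$ in the second block with $\mathbb Ec_{t_{n+1}}\le\varepsilon$, and evaluate all quantities at that time. By (C5), modes of parity $i$ contribute at most $Bs^{2p}+\varepsilon$ to the left side of (9). For small $s_0$,
$$
Bs^{2p}+\varepsilon\le(B^2s^p+Bs^{\beta-p})\,\vartheta_{n+1}\le\vartheta_{n+1}.
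$$
Hence, for some letter $a=a_{n+1}$, the event $\Omega_{n+1}=\Omega_n\cap\{\mu_{t_{n+1}}=(1-i,a)\}$ satisfies $\mathbb E[|\theta_i|;\Omega_{n+1}]\ge\vartheta_{n+1}$.

On this event, (C6) gives
$$
Z^{1-i}_q\le4\prod_{q'}(Z^i_{q'})^{A_a(q,q')}+2c_{t_{n+1}}^{1/r}.
$$
The rows of $A_a$ sum to one. Hölder's inequality, Jensen's inequality and (7) therefore imply
$$
\mathbb E\big[Z^{1-i}_q;\Omega_{n+1}\big]\le4\cdot8^nBs^{z_{n+1}(q)}+2\varepsilon^{1/r}\le8^{n+1}Bs^{z_{n+1}(q)} .
$$
The last step uses $2\varepsilon^{1/r}\le8^nBs^{3p}$, which follows from (1), together with (Z1). This establishes (7) for $n+1$. $\square$

## D Lower Bound for Nonempty Automata

*Proof of Lemma 5.* We construct a martingale and apply Lemma 1.

**Exponents.** Fix the letter sequence in (Z3), and let $a_0$ be any letter. For a real number $\tau$, define
$$
\hat m_0=m_0,\qquad \hat m_{n+1}=2k\hat m_n-z_n(o)-\tau . \tag{10}
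$$
When $\tau=\gamma$, equation (2) and (Z3) show that $\hat m_n-m_n$ is initially zero, and then positive and growing geometrically. So $\hat m_n$ increases strictly to infinity. By continuity, we can fix $n_1$ and $\tau>\gamma$ such that
$$
\hat m_0<\hat m_1<\dots<\hat m_{n_1+1},\qquad \hat m_{n_1+1}>3p .
$$
Let $\tau'=(\gamma+\tau)/2$ and $s=T^{-1/\tau'}$, with $T$ large. Put
$$
\zeta_n=2^ps^{\hat m_n},\qquad D_n=4^{-n-2}s^{z_n(o)},\qquad
K_n=\Big\lfloor\frac{D_n}{(4\zeta_n)^k}\Big\rfloor,\qquad
R_n=\Big\lceil\frac{\zeta_{n+1}}{8ND_n}\Big\rceil .
$$
For $n\le n_1$ we have $K_n\to\infty$ as $T\to\infty$, because $k\hat m_n>3p$. Also $R_{n_1}=1$ for large $T$. By (10),
$$
R_nK_n^2/T=\Omega(s^{-\tau}/T)=\Omega(T^{\tau/\tau'-1}). \tag{11}
$$

**Entry points.** For $0\le n\le n_1$ and $i=n\bmod2$, define $\lambda^{(n)}$, up to one sign, by
$$
\theta_i=0,\quad\theta_{1-i}=\pm\zeta_n,\quad M=2\zeta_n,\quad
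Z^i_q=4^{-n-2}s^{z_n(q)},\quad Z^{1-i}_q=4^{-n-1}s^{z_{n-1}(q)} .
$$
Give weight $1/(4N)$ to every mode other than $(i,a_n)$, which receives the rest. For $n=0$, take the plus sign, $S=s$ and $G=\varkappa s^\beta$. For $n\ge1$, take $S=G=0$. By (Z1), the values of $G$, $S$, $M$ and every register are nonincreasing in $n$.

**The martingale.** Start at $\lambda^{(0)}$, in generation $0$. During generation $n$, all coordinates except $\theta_i$ agree with
$$
\lambda^{(n)}+\xi\big(\lambda^{(n)}-\lambda^{(n+1)}\big),
$$
where $\xi=0$ on entry and throughout generation $n_1$. In each round, $\theta_i$ takes an independent fair step of size $D_n/K_n$. A *hit* occurs when it reaches $\pm D_n$.

At the $R_n$-th hit, declare *failure* and freeze the martingale. At any earlier hit, let $\rho=D_n/\zeta_{n+1}$ and split within the same round:

- with probability $\rho$, enter generation $n+1$ at $\lambda^{(n+1)}$, keeping the sign of $\theta_i$;
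- otherwise, reset $\theta_i$ to zero and divide $1+\xi$ by $1-\rho$.

This split preserves the mean of every coordinate. Since $(R_n-1)\rho<1/(8N)$, we have $\rho<1$ whenever a split occurs, and always $0\le\xi\le1/(4N)$. Hence $G$, $S$, $M$, $|\theta_{1-i}|$ and the registers stay between their entry values and twice those values. Every mode other than $(i,a_n)$ has weight in $[0,1/(4N)]$. In particular, the process stays in $\Lambda$ for large $T$.

**All tests are passed before failure.** We show that each test has nonnegative conditional expectation, whatever the learner's variables. Every term is convex in $\lambda$. By Jensen's inequality, we may evaluate each term at the current point, except for the absolute value in (T7), which we bound directly. We use the lower bounds in Lemma 2 throughout.

- *(T1).* We have $|\theta_{1-i}|\le2\zeta_n\le M$ and $|\theta_i|\le D_n\le\zeta_n$. For $n=0$, the last inequality follows from $z_0(o)>m_0$. A later generation is reached only if $R_{n-1}\ge2$, and then $\zeta_n>D_{n-1}\ge D_n$.
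- *(T2)–(T4) in generation $0$.* Here $S=(1+\xi)s$. Thus $G\le\varkappa S^\beta$, $\theta_1\ge S^{m_0}$, and $Z^{i'}_q\le S^{z_{-i'}(q)}$ for both banks.
- *(T2)–(T4) in later generations.* Here $S=G=0$. Test (T2) is nonnegative. In (T3) and (T4), the term $(w-S)_+=w$ offsets the remaining terms, whose sum is at least $-w$.
- *(T5)–(T7) for $\mu\ne(i,a_n)$.* The term $\Gamma_\mu\ge w$ offsets the remaining terms in the same way.
- *(T5) and (T6) for $\mu=(i,a_n)$.* We have $|\theta_i|\le D_n\le Z^i_o$. Since $z_n\ge A_{a_n}z_{n-1}$, also for $n=0$,
$$
Z^i_q\le2\cdot4^{-n-2}s^{z_n(q)}\le\prod_{q'}(Z^{1-i}_{q'})^{A_{a_n}(q,q')}.
$$
- *(T7) for $\mu=(i,a_n)$.* The fair step gives $\mathbb E_t|w\theta_{i,t+1}-\pi|\ge wD_n/K_n$, and a subsequent mean-preserving split can only increase this expectation. Moreover, $D_n/K_n\ge(4\zeta_n)^k\ge M^k$.

**Failure is negligible.** Suppose that $R_n$ hits occur within $T$ rounds of entering generation $n$. Fix one of the $2^{R_n}$ possible patterns of their signs, and multiply the steps of each excursion by its assigned sign. In units of $D_n/K_n$, the partial sums form a martingale with increments bounded by one. For the realized pattern, it reaches $R_nK_n$. The maximal Azuma inequality and a union bound show that failure in generation $n$ has probability at most
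$$
2^{R_n}\exp\big(-R_n^2K_n^2/(2T)\big).
$$
By (11), this is $o(1/T)$. There are only $n_1+1$ generations, so the total failure probability is also $o(1/T)$.

**Total payoff.** Before failure, $\min_x\mathbb E_tf(x,\lambda_{t+1})\ge G_t$. After failure, this quantity is at least $G_t-C$. Since $G$ is a martingale, Lemma 1 gives
$$
\mathfrak V_T\ge TG_0-o(1)=\varkappa\,T^{1-\beta/\tau'}-o(1).
$$
Finally, $\tau'>\gamma$ implies $1-\beta/\tau'>1-\beta/\gamma=\alpha$. $\square$
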